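# Limits to Improvement in Estimation of a High-Dimensional Normal Covariance Matrix under the Intrinsic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the usual estimator of a $p\times p$ covariance matrix can be improved under the intrinsic loss of Tsukuma and Kubokawa (2014), given $n\le p-2$ error degrees of freedom and $m$ observations with unknown means. We show that every estimator dominating the best multiple of the Wishart matrix leaves the range of that matrix invariant. Its risk reduction is therefore at most $n(n+1)/\{p(p-n-1)\}$ at every parameter point and for every $m$.

We then require dominance only over covariance matrices with condition number at most $\kappa$. For $p\ge 2n\ge4$ and $p\to\infty$, the least possible risk at a prescribed well-conditioned, nonspherical matrix has a threshold at $\kappa\asymp\min\{n+m,\sqrt{np}\}$. Far below the threshold, almost all of the risk can be removed. Far above it, the unrestricted bound holds and is attained, up to a vanishing fraction of the usual risk. Two dominance questions left open by Tsukuma and Kubokawa are also answered negatively.

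*AMS 2020 subject classifications:* Primary 62H12, Secondary 62C15, 62C20.

*Key words and phrases:* condition number, constrained risk inequality, high dimension, intrinsic loss, singular Wishart distribution.

## 1 Introduction

Since Stein (1964), sample means have been used to improve estimators of normal variances and covariance matrices. Multivariate versions were given by Sinha and Ghosh (1987) and Kubokawa and Tsai (2006). Tsukuma and Kubokawa (2014), hereafter TK, carried these results over to dimensions exceeding the degrees of freedom. This paper studies how much room for improvement there is in that case.

We work in their canonical model. The rows of the $n\times p$ matrix $Y$ and the $m\times p$ matrix $X$ are independent, with

$$Y_j\sim\mathcal N_p(0,\Sigma),\qquad X_i\sim\mathcal N_p(\theta_i,\Sigma).$$

Both $\Theta=(\theta_1,\dots,\theta_m)^t$ and $\Sigma\succ0$ are unknown, and $m=0$ is allowed. Let $V=Y^tY$. An estimator is any measurable symmetric matrix $\widehat\Sigma(X,Y)$, and its intrinsic loss is

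$$L(\widehat\Sigma,\Sigma)=\mathrm{tr}[\Sigma^{-1}\widehat\Sigma V^+\widehat\Sigma]-2\,\mathrm{tr}[\widehat\Sigma V^+]+\mathrm{tr}[\Sigma V^+]=\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)Y^+\|^2. \tag{1.1}$$

Here $+$ denotes the Moore–Penrose inverse and $\|\cdot\|$ the Frobenius norm. The risk is written $R(\widehat\Sigma;\Theta,\Sigma)$.

Except in Section 4.2, we assume $p\ge n+2$. The best multiple of $V$ is then $V/p$. Its risk $R_0$, and the function $R_*$ that we call the *floor*, are

$$R_0(\Sigma)=E[\mathrm{tr}\,\Sigma V^+]-\frac np,\qquad R_*(\Sigma)=E[\mathrm{tr}\,\Sigma V^+]-\frac n{p-n-1}.$$

TK constructed several estimators dominating $V/p$. Other dominance results for $p>n$ include Konno (2009) under quadratic loss, Tsukuma (2016) and Haddouche and Lu (2021) under a Stein-type loss, and Fourdrinier, Haddouche and Mezoued (2021) under the loss (1.1). These give sufficient conditions within particular classes of estimators. We know of no earlier pointwise bound under (1.1) that covers all dominating estimators, apart from nonnegativity of the risk. Our question is of the kind studied by Rukhin (1987) for a variance and by Bickel (1983) for a mean.

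The main conclusions are as follows.

(1) Every estimator dominating $V/p$ has risk at least $R_*(\Sigma)$ everywhere, however large $m$ is. At matrices whose spectrum is bounded away from sphericity, the relative improvement is $O(n/p)$ as $n/p\to0$.

(2) Let $p\ge2n\ge4$ and $p\to\infty$, and prescribe a well-conditioned, nonspherical matrix. The floor persists there asymptotically even if dominance is required only for condition numbers at most $\kappa$, provided $\kappa$ is of larger order than

$$\kappa_*=\min\{n+m,\sqrt{np}\}.$$

The floor is also asymptotically attained there.

(3) In the same setting, if $\kappa=o(\kappa_*)$, the relative improvement at the prescribed point can tend to 100%. Thus the sample means raise the critical condition number from $n$ to $\sqrt{np}$, and no further.

The lower bounds use a prior of the type introduced by Kiefer and Schwartz (1965) for admissibility of tests, and a change of measure in the spirit of Brown and Low (1996). The construction for (3) modifies the test statistic of Chen, Zhang and Zhong (2010) and Cai and Ma (2013) to allow unknown means.

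Section 2 establishes the floor, and Section 3 derives the critical condition number. Section 4 treats linear mixed models and the two questions left open by TK.

## 2 A Lower Bound for Improved Estimators

### 2.1 Notations and preliminaries

We write $\|\cdot\|_{op}$ for the operator norm, $\mathrm{cond}(\cdot)$ for the condition number and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. Put

$$M=n+m,\qquad P=VV^+,\qquad A=Y\Sigma^{-1}Y^t.$$

Then $Y=A^{1/2}O\Sigma^{1/2}$, where $A\sim\mathcal W_n(p,I)$ is independent of $O$, and $O$ is uniform on the $n\times p$ matrices with orthonormal rows. Departure from sphericity is measured by

$$\Omega(\Sigma)=\Sigma-\frac{\mathrm{tr}\,\Sigma}{p}I,\qquad v(\Sigma)=\frac{\|\Omega(\Sigma)\|^2}{p\|\Sigma\|_{op}^2}.$$

If $\widehat\Sigma$ leaves the range of $V$ invariant, then $\widehat\Sigma Y^+=Y^tB$ with $B=(Y^+)^t\widehat\Sigma Y^+$, and

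$$L=\mathrm{tr}\,BAB-2\,\mathrm{tr}\,B+\mathrm{tr}\,\Sigma V^+=\|A^{1/2}(B-A^{-1})\|^2+\mathrm{tr}\,\Sigma V^+-\mathrm{tr}\,A^{-1}. \tag{2.1}$$

The last two terms together have expectation $R_*(\Sigma)$.

For the James–Stein (1961) type estimator $\widehat\Sigma^{JS}$ in Theorem 2.2 of TK, their equation (2.6) gives

$$R_0-R(\widehat\Sigma^{JS})=\sum_{i=1}^n\frac1{n+p-2i+1}-\frac np\ \ge\ \frac{n^3-n}{6p^3}. \tag{2.2}$$

**Lemma 2.1** *For every $\Sigma$,*

$$R_*(\Sigma)\ge\frac{n\,v(\Sigma)}{p+2},\qquad E[\mathrm{tr}\,P\Omega(\Sigma)]\ge\frac{np(p-n)}{(p-1)(p+2)}\,v(\Sigma)\|\Sigma\|_{op}.$$

**Proof.** Let $H=(I-O^tO)\Sigma O^t$. For a uniform orthonormal pair $u,w$, we have $E(u^t\Sigma w)^2=\|\Omega(\Sigma)\|^2/\{(p-1)(p+2)\}$, and $E\|H\|^2$ is $n(p-n)$ times this value. Direct calculation gives

$$\mathrm{tr}\,\Sigma V^+-\mathrm{tr}\,A^{-1}=\|H(O\Sigma O^t)^{-1}A^{-1/2}\|^2,$$

$$\mathrm{tr}\,P\Sigma=\mathrm{tr}\,O\Sigma O^t+\mathrm{tr}[(O\Sigma O^t)^{-1}H^tH].$$

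Take expectations, using $O\Sigma O^t\preceq\|\Sigma\|_{op}I$ and $E[A^{-1}]=I/(p-n-1)$. □

We use the following standard facts.

**(F1)** A $k\times n$ standard normal matrix with $n\le k$ has operator norm exceeding $2\sqrt k+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek (2001)). If $W\sim\mathcal W_n(k,I)$ and $n\le2k/3$, then $\Pr(\|W^{-1}\|_{op}>9e^2s/k)\le s^{-(k-n+1)/2}$ (Chen and Dongarra (2005)). Hence $k\|W^{-1}\|_{op}$ has bounded $L^j$ norm when $k-n\ge2j$. Also, $W\succeq c_1kI$ except with probability $e^{-ck}$, for absolute constants $c,c_1>0$.

**(F2)** A polynomial $f$ of degree at most four in normal variables satisfies $\|f\|_j\le C_j\|f\|_2$ (Janson (1997, Chapter 5)). A nonnegative quadratic form, central or not, satisfies $\|f\|_2\le\sqrt3\,Ef$.

**(F3)** A 1-Lipschitz function $f$ on $SO(p)$ satisfies $\|f-Ef\|_j\le C_j/\sqrt p$ under Haar measure (Meckes (2019, Chapter 5)).

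**(F4)** For a density proportional to $e^{-\psi}$ on a convex domain, with $\nabla^2\psi\succ0$, we have $\mathrm{Var}\,f\le E[\nabla f^t(\nabla^2\psi)^{-1}\nabla f]$ (Brascamp and Lieb (1976)).

### 2.2 A key inequality

Fix $\Sigma_0\succ0$, and let $E_0$ denote expectation at $(\Theta,\Sigma)=(0,\Sigma_0)$. Define

$$S=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2},\qquad U=\Sigma_0^{-1/2}\widehat\Sigma Y^+,\qquad J=\Sigma_0^{1/2}Y^+.$$

Then $L=\|S^{-1/2}U-S^{1/2}J\|^2$.

Let $z_1,\dots,z_M$ be the rows of $Y\Sigma_0^{-1/2}$ followed by those of $X\Sigma_0^{-1/2}$. Let $Z_N$ consist of the first $N$ of these rows, and let $\Pi_N$ be the orthogonal projection onto $\ker Z_N$. For $\lambda>0$, an integer $1\le r\le p$ and a constant $a$, put

$$\Lambda=\exp\{(1-a)\|Z_N\|^2/2\}\,\big|\lambda I+Z_NZ_N^t\big|^{-r/2}.$$

**Lemma 2.2** *Assume either* (I) *$N=n$ and $a=1$, or* (II) *$N=M<p$ and $1/2\le a\le1$. Suppose that $R(\widehat\Sigma;\Theta,\Sigma)\le\beta R_0(\Sigma)$ for all $\Theta$ and all $\Sigma$ with $\mathrm{cond}(S)\le1+50p/\lambda$. Then*

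$$E_0[\Lambda\|\Pi_NU\|^2]\le16(\beta+1)\frac\lambda r\,E_0[\Lambda\|J\|^2].$$

**Proof.** Let $S^{-1}=aI+\Gamma\Gamma^t$, where the $p\times r$ matrix $\Gamma$ has prior density proportional to

$$|aI+\Gamma\Gamma^t|^{-N/2}e^{-\lambda\|\Gamma\|^2/2}\,1\{\lambda\|\Gamma\|_{op}^2\le25p\}.$$

On its support, $S\preceq2I$ and $\mathrm{cond}(S)\le1+50p/\lambda$.

In case (II), set $\Theta=0$. In case (I) we have $\Sigma\preceq\Sigma_0$, and we draw the $\theta_i$ independently from $\mathcal N_p(0,\Sigma_0-\Sigma)$. The rows of $X$ are then $\mathcal N_p(0,\Sigma_0)$, independently of $(\Gamma,Y)$.

In both cases the determinant in the prior cancels that in the likelihood. The posterior of $\Gamma$ is therefore the law of independent $\mathcal N_p(0,(\lambda I+Z_N^tZ_N)^{-1})$ columns, conditioned on $\lambda\|\Gamma\|_{op}^2\le25p$. By (F1), this event has probability $\gamma\ge11/12$ for all data. The marginal density of the data, relative to their law at $(0,\Sigma_0)$, is proportional to $\gamma\Lambda$.

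Before conditioning, $\lambda\|\Pi_N\Gamma\|^2\sim\chi^2_{r(p-N)}$. By (F2) and the Cauchy–Schwarz inequality, the conditioned mean is at least $r(p-N)/2$. The posterior is invariant under orthogonal transformations of $\ker Z_N$. Thus the posterior mean of $\Gamma\Gamma^t$ is block diagonal, with a scalar block on $\ker Z_N$, and

$$E[S^{-1}\mid X,Y]\succeq\frac r{2\lambda}\Pi_N.$$

At each point of the support, $R_0\le E\|S^{1/2}J\|^2\le2E\|J\|^2$. Consequently,

$$E\|S^{-1/2}U\|^2\le2\beta R_0+2E\|S^{1/2}J\|^2\le4(\beta+1)E\|J\|^2.$$

Integrating over the prior gives

$$\frac r{2\lambda}E_0[\gamma\Lambda\|\Pi_NU\|^2]\le4(\beta+1)E_0[\gamma\Lambda\|J\|^2].$$

Since $1/2\le\gamma\le1$, the lemma follows. □

### 2.3 The risk floor

**Theorem 2.1** *Let $p\ge n+2$ and $m\ge0$. Suppose that $R(\widehat\Sigma;\Theta,\Sigma)/R_0(\Sigma)$ is bounded over the whole parameter space. Then $(I-P)\widehat\Sigma P=0$ almost surely, and $R(\widehat\Sigma;\Theta,\Sigma)\ge R_*(\Sigma)$ for all $(\Theta,\Sigma)$. Consequently,*

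$$R_0-R\le\frac{n(n+1)}{p(p-n-1)},\qquad \frac{R_0-R}{R_0}\le\frac{(n+1)(p+2)}{p(p-n-1)\,v(\Sigma)}.$$

**Proof.** Apply case (I) of Lemma 2.2 with $\Sigma_0=I$, $r=1$ and $\lambda\le1$, and write $W=YY^t$. Since $\lambda+w\ge\lambda^{1/n}w^{1-1/n}$ for $w>0$,

$$E_0\big[|I+W|^{-1/2}\|(I-P)\widehat\Sigma Y^+\|^2\big]\le16(\beta+1)\sqrt\lambda\;E_0\big[|W|^{-(n-1)/(2n)}\,\mathrm{tr}\,W^{-1}\big].$$

The last expectation is proportional to an inverse Wishart mean with $p-1+1/n>n+1$ degrees of freedom, so it is finite. Letting $\lambda\to0$ shows that $(I-P)\widehat\Sigma Y^+=0$ almost everywhere. The remaining assertions follow from (2.1) and Lemma 2.1. □

The estimators of TK use $X$ through $XP$, and their corrections lie in the range of $V$. Theorem 2.1 shows that a restriction of this kind is unavoidable. Suppose that a data-dependent multiple of $X^tX$ (with $m\ge1$), or of a fixed nonscalar matrix, is added to a multiple of $V$. Then the risk ratio is unbounded unless the coefficient vanishes almost everywhere.

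The floor has no low-dimensional counterpart, because $\mathrm{tr}\,\Sigma V^+=\mathrm{tr}\,A^+$ when $n\ge p$.

## 3 The Critical Condition Number

The proof of Theorem 2.1 uses nearly singular covariance matrices. We now determine how ill-conditioned they need to be. For a prescribed point $(\Theta_0,\Sigma_0)$, define

$$\rho_\kappa=\inf_{\widehat\Sigma}\frac{R(\widehat\Sigma;\Theta_0,\Sigma_0)}{R_0(\Sigma_0)},\qquad \rho_*=\frac{R_*(\Sigma_0)}{R_0(\Sigma_0)}.$$

The infimum is over all estimators satisfying

$$R(\widehat\Sigma;\Theta,\Sigma)\le R_0(\Sigma)\quad\text{for all }\Theta\text{ and all }\Sigma\text{ with }\mathrm{cond}(\Sigma)\le\kappa. \tag{3.1}$$

**Theorem 3.1** *Let $n\ge2$, $p\ge\max\{2n,16\}$ and $m\ge0$. Assume that $\mathrm{cond}(\Sigma_0)\le b$, $v(\Sigma_0)\ge1/b$ and $b\le\kappa\le\infty$. There is a constant $C$, depending only on $b$, such that*

(a) $\rho_\kappa\ge\rho_*-C\sqrt{\kappa_*/\kappa}$,

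(b) $\rho_\kappa\le\rho_*+Cp^{-1/8}$,

(c) $\rho_\kappa\le C\sqrt{\kappa/\kappa_*}$.

*Moreover, $\rho_*\ge\max\{1/C,\ 1-Cn/p\}$.*

In particular, let $n/p\to0$ with $b$ fixed. The largest relative improvement at $(\Theta_0,\Sigma_0)$ then tends to 100% if $\kappa/\kappa_*\to0$, and to zero if $\kappa/\kappa_*\to\infty$. We do not determine its limit when $\kappa/\kappa_*$ tends to a positive constant.

The estimators proving (b) and (c) depend on $(\Theta_0,\Sigma_0)$, and their constants are not optimized. By sufficiency and convexity of the loss, they can be replaced by functions of $(V,X)$.

In the proof, $c$ and $C$ denote positive constants depending only on $b$. After translating $X$ and rescaling, we may assume $\Theta_0=0$ and $\|\Sigma_0\|_{op}=1$. Lemma 2.1 and the inequality $\mathrm{tr}\,\Sigma V^+\le\mathrm{cond}(\Sigma)\,\mathrm{tr}\,A^{-1}$ give

$$cn/p\le R_*(\Sigma_0)\le R_0(\Sigma_0)\le Cn/p. \tag{3.2}$$

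Together with $R_0-R_*\le Cn^2/p^2$, this proves the last assertion of the theorem.

### 3.1 The lower bound

**Lemma 3.1** *Let $p\ge16$, $N\le3p/4$, $r\le p/16$ and $\lambda\le p$. Then*

$$\log\big(E_0\Lambda^2\,E_0\Lambda^{-2}\big)\le\begin{cases}Cr^2N/p&\text{if }a=1,\\ Cr^2N^2/p^2&\text{if }a=1-r/(p+\lambda).\end{cases}$$

**Proof.** The singular values $s_1>\dots>s_N>0$ of $Z_N$ have density proportional to

$$\prod_i s_i^{p-N}e^{-s_i^2/2}\prod_{i<j}(s_i-s_j)(s_i+s_j).$$

The Hessian of its negative logarithm is at least $\mathrm{diag}(1+p/(4s_i^2))$. Up to an additive constant, $\log\Lambda=\sum_i g(s_i)$, where

$$g(s)=\frac{(1-a)s^2}2-\frac r2\log(\lambda+s^2)+\text{const},\qquad |g''(s)|\le\frac rp+\frac r{s^2}.$$

Let $\omega(\theta)=\log E_0\exp\{\theta\sum_i g(s_i)\}$, and let $E_\theta$ denote expectation under the corresponding tilted law. For $|\theta|\le2$, tilting preserves at least half of the Hessian bound. Hence (F4) gives

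$$\omega''(\theta)\le8E_\theta\sum_i\frac{s_i^2g'(s_i)^2}{s_i^2+p}.$$

The quantity to be bounded is $\omega(2)+\omega(-2)\le4\sup_{|\theta|\le2}\omega''(\theta)$. If $a=1$, then $|sg'(s)|\le r$, which proves the first claim.

In the second case, choose the constant so that $g=(r/2)\{u-\log(1+u)\}$, where $u=(s^2-p)/(p+\lambda)$. Then

$$|sg'|\le r|u|,\qquad s^2+p\ge p(1+u_+),\qquad g\ge\frac{ru^2}{4(1+u_+)}.$$

It follows that $0\le\omega''\le32(r/p)\omega'$, and so $\omega''\le C(r/p)\omega'(0)$ on $[-2,2]$. Finally, $u-\log(1+u)\le u^2/(1+u)\le s^2/p-2+p/s^2$, which yields

$$\omega'(0)\le\frac{rN(N+1)}{2(p-N-1)}.\qquad\square$$

**Proof of Theorem 3.1(a).** The case $\kappa=\infty$ follows from Theorem 2.1. The case $\kappa<51b$ is trivial for large $C$. Otherwise take $\lambda=51bp/\kappa\le p$. Since $\mathrm{cond}(\Sigma)\le b\,\mathrm{cond}(S)$, condition (3.1) implies the hypothesis of Lemma 2.2 with $\beta=1$.

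Because $Z_nJ=I$, we have $E_0\|\Pi_nJ\|^2=R_*(\Sigma_0)$. Therefore

$$R(\widehat\Sigma;0,\Sigma_0)\ge E_0\|\Pi_n(U-J)\|^2\ge R_*(\Sigma_0)-2E_0\langle\Pi_nU,J\rangle. \tag{3.3}$$

By (F1), $E_0\|J\|^4\le Cn^2/p^2$. Lemma 2.2 and the Cauchy–Schwarz inequality now give

$$|E_0\langle\Pi_NU,J\rangle|^2\le E_0[\Lambda\|\Pi_NU\|^2]\,E_0[\Lambda^{-1}\|J\|^2]\le C\frac{\lambda n^2}{rp^2}\big(E_0\Lambda^2E_0\Lambda^{-2}\big)^{1/2}. \tag{3.4}$$

In case (I), put $k=\sqrt{np}$. We use case (II) only when $M<\sqrt{np}$, and there we put $k=M$ and $a=1-r/(p+\lambda)$. In both cases take $r=\max\{1,\lfloor p/(16k)\rfloor\}$. Lemma 3.1 then bounds the last factor in (3.4) by a constant, so

$$|E_0\langle\Pi_NU,J\rangle|\le C\frac np\sqrt{k/\kappa}. \tag{3.5}$$

If $M\ge\sqrt{np}$, case (I) of (3.5), with (3.2) and (3.3), proves the assertion.

If $M<\sqrt{np}$, write

$$\langle\Pi_nU,J\rangle=\langle\Pi_MU,J\rangle+\langle\Pi_nU,(\Pi_n-\Pi_M)J\rangle.$$

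Case (II) of (3.5) bounds the expectation of the first term. For the second, repeat (3.4) in case (I). There $\Lambda$ and $J$ depend only on $Y$, while $E_0[\Pi_n-\Pi_M\mid Y]=m\Pi_n/(p-n)$. The resulting bound is

$$C\frac np\Big(\frac{\sqrt{np}}\kappa\cdot\frac m{p-n}\Big)^{1/2}\le C\frac np\sqrt{M/\kappa}.$$

Substitution into (3.3) completes the proof. □

### 3.2 Attaining the floor

**Proof of Theorem 3.1(b).** Put

$$W=Y\Sigma_0^{-1}Y^t,\qquad T=\frac{\mathrm{tr}\,W}p+(p-n-1)\,\mathrm{tr}\,W^{-1},\qquad\delta=np^{-1/4}.$$

Let $\widetilde\Sigma=Y^tW^{-1}Y$ on the event $\mathcal B=\{T\le2n+\delta,\ W\succeq c_1pI\}$, and let $\widetilde\Sigma=V/p$ otherwise.

Fix any $\Sigma$ and condition on $O$. Then $W=A^{1/2}GA^{1/2}$ for a fixed $G\succ0$. Put $e=\mathrm{tr}(G+G^{-1}-2I)$. On $\mathcal B$, the squared norm in (2.1) equals

$$\mathrm{tr}\big[(G+G^{-1}-2I)(G^{1/2}AG^{1/2})^{-1}\big]\le\frac e{c_1p}.$$

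Diagonalizing $G$ shows that $T/(2n+e)$ is a convex combination of variables distributed as $\chi_p^2/p$ or $(p-n-1)/\chi^2_{p-n+1}$. Jensen's inequality gives

$$E\Big[\Big(\frac{2n+e}T-1\Big)_+^2\,\Big|\,O\Big]\le\frac Cp,\qquad E\Big[\Big(\frac T{2n+e}-1\Big)^2\,\Big|\,O\Big]\le\frac Cp. \tag{3.6}$$

For $e>2\delta$, the first bound implies $\Pr(\mathcal B\mid O)\le Cn^2/(pe^2)$. Thus $e\Pr(\mathcal B\mid O)\le C\delta$ for every $e$, and $R(\widetilde\Sigma)\le R_0+Cnp^{-5/4}$ everywhere.

By (2.2) and convexity, $(1-\eta)\widetilde\Sigma+\eta\widehat\Sigma^{JS}$ has risk at most $R_0$ everywhere if $\eta=\min\{1,C'p^{7/4}/n^2\}$ and $C'$ is large enough.

At $\Sigma=\Sigma_0$ we have $W=A$, so the squared norm in (2.1) vanishes on $\mathcal B$. Off $\mathcal B$ it is at most $\mathrm{tr}\,A/p^2+\mathrm{tr}\,A^{-1}$, whose $L^2$ norm is at most $Cn/p$. Also $\Pr(\mathcal B^c)\le Cp^{-1/2}$ by (3.6) and (F1). The risk of the combined estimator therefore exceeds $R_*(\Sigma_0)$ by at most

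$$Cnp^{-5/4}+C\eta\,n^2/p^2\le Cnp^{-9/8},$$

where we used $\eta\le\sqrt\eta$. Now apply (3.2). □

### 3.3 Improvement below the critical value

Put $\varepsilon=\kappa/\kappa_*$. Since $\rho_\kappa\le1$, it suffices to prove (c) when $\varepsilon$ is below a small constant. As $\varepsilon\ge1/p$, the dimension $p$ is then large. Throughout this subsection, $\Theta$ is arbitrary and $\mathrm{cond}(\Sigma)\le\kappa$.

Write $\Omega=\Omega(\Sigma_0)$, so that $\|\Omega\|_{op}\le1$. We use the two statistics

$$\hat h=\frac1{M(M-1)}\sum_{i\ne j}(z_i^tz_j)^2-\frac2n\sum_{i=1}^nz_i^tz_i+p,\qquad\hat\tau=\frac1n\mathrm{tr}\,P\Omega.$$

The first sum in $\hat h$ uses all rows, while the second uses only those of $Y$. As a result, unknown means can only increase its expectation. Define

$$h=E\hat h,\qquad\tau=E\hat\tau,\qquad d=\|S-I\|^2,$$

$$\hat x=\kappa\min\{\hat h_+/p,1\},\qquad x=\kappa\min\{h/p,1\}.$$

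**Lemma 3.2** *We have $h\ge d$ and*

$$\Pr(\hat x<x/2)\le C(\varepsilon/x)^4,\qquad E\hat x^2\le C(x+\varepsilon)^2.$$

**Proof.** Let $\mu_i=Ez_i$, $K_i=S+\mu_i\mu_i^t$, $\bar K_i=\sum_{j\ne i}K_j$ and $Q=\sum_{i\ne j}(z_i^tz_j)^2$. Then

$$EQ=\sum_i\mathrm{tr}\,K_i\bar K_i=M(M-1)(\mathrm{tr}\,S^2+e),\qquad e\ge\frac2M\sum_i\mu_i^tS\mu_i.$$

In particular, $h=d+e\ge d$.

The gradient of $Q$ in $z_i$ is $4\sum_{j\ne i}z_jz_j^tz_i$. Applying (F4) to the normal law, and then independence and (F2), we obtain

$$\mathrm{Var}\,Q\le16\sum_i\Big\{\mathrm{tr}\,K_i\bar K_iS\bar K_i+3\sum_{j\ne i}\mathrm{tr}(K_iK_j)\,\mathrm{tr}(SK_j)\Big\}.$$

Here

$$\bar K_iS\bar K_i\preceq\|S^{1/2}\bar K_iS^{1/2}\|_{op}\bar K_i\preceq M(\|S\|_{op}^2+e)\bar K_i,\qquad\mathrm{tr}\,SK_j\le\mathrm{tr}\,S^2+Me.$$

Since $\mathrm{tr}\,S^2\le2p+2d$ and $\|S\|_{op}^2\le2+2d$, it follows that $\mathrm{Var}\,Q\le CM^2(p+h)(p+M+Mh)$.

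The second term of $\hat h$ has variance $8\,\mathrm{tr}\,S^2/n$. With $\sigma=p/\kappa_*=\max\{p/M,\sqrt{p/n}\}\ge1$, we conclude that

$$\mathrm{Var}\,\hat h\le C(\sigma^2+\sigma h+\sigma h^2/p).$$

If $x\ge\varepsilon$, this gives $\mathrm{Var}\,\hat h\le Ch^2\varepsilon/x$. The event $\hat x<x/2$ implies $\hat h<h/2$, so the first bound follows from (F2) and Markov's inequality for the eighth moment. It is trivial if $x<\varepsilon$.

For the second bound, use $E\hat h^2\le C(h+\sigma)^2$ when $h\le p$, and $\hat x\le\kappa=x$ when $h>p$. □

We next consider estimators that do not leave the range of $V$ invariant:

$$\widehat\Sigma_\phi=\frac1p\big[V+\phi\{(I-P)\Omega V+V\Omega(I-P)\}\big],$$

where $\phi$ is a scalar statistic. Since $\widehat\Sigma_\phi Y^+=\{Y^t+\phi(I-P)\Omega Y^t\}/p$, expansion of (1.1) gives

$$L(\widehat\Sigma_\phi,\Sigma)-L(V/p,\Sigma)=\frac np(\phi^2\xi_2-2\phi\xi_1), \tag{3.7}$$

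where

$$\xi_1=\frac{\mathrm{tr}\,\Sigma^{-1}P\Omega V-\mathrm{tr}\,\Sigma^{-1}\Omega V}{np},\qquad\xi_2=\frac{\|\Sigma^{-1/2}(I-P)\Omega Y^t\|^2}{np}.$$

Let $\mathcal A$ be the event $\{YY^t\succeq c_1pI/b\}$.

**Lemma 3.3** *For every fixed $j$,*

$$\|\hat\tau-\tau\|_j+\|\xi_1-\tau\|_j\le C_jp^{-1/4}. \tag{3.8}$$

*Furthermore,*

$$\|\xi_2\|_2\le C(1+x),\qquad\|1_{\mathcal A}L(\Sigma_0,\Sigma)\|_2\le Cxn/p. \tag{3.9}$$

**Proof.** The projection $P$ depends only on $O$. Rotate $O^t$ with a skew-symmetric generator $K$. The derivative of $P$ is $(I-P)\Sigma^{1/2}K\Sigma^{-1/2}P$ plus its transpose. Hence $\hat\tau$ is $2\sqrt{\kappa/n}$-Lipschitz on $SO(p)$, and (F3) gives $\|\hat\tau-\tau\|_j\le C_j\sqrt{\kappa/(np)}$.

The variable $\mathrm{tr}\,\Sigma^{-1}\Omega V$ has mean $n\,\mathrm{tr}\,\Omega=0$ and variance at most $2np\kappa$. Also,

$$\mathrm{tr}\,\Sigma^{-1}P\Omega V=\mathrm{tr}\,AH,\qquad H=O\Sigma^{-1/2}P\Omega\Sigma^{1/2}O^t,$$

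with $\mathrm{tr}\,H=n\hat\tau$ and $\|H\|_{op}\le\sqrt\kappa$. Given $O$, this variable has mean $np\hat\tau$ and variance at most $2np\kappa$. Now (F2) and $\kappa\le\sqrt{np}$ prove (3.8).

For (3.9), first suppose that $d>p/16$, so that $x\ge\kappa/16$. We have $np\,\xi_2\le\kappa\,\mathrm{tr}\,A$. On $\mathcal A$,

$$L(\Sigma_0,\Sigma)\le\mathrm{tr}\,\Sigma V^++\|\Sigma^{-1/2}\Sigma_0Y^t(YY^t)^{-1}\|^2\le\kappa\,\mathrm{tr}\,A^{-1}+C\kappa p^{-2}\mathrm{tr}\,A.$$

Both bounds then follow from (F1).

Suppose next that $d\le p/16$. At least $3p/4$ eigenvalues of $S$ lie in $[1/2,3/2]$, so $\|S^{-1}\|_{op}\le2b\kappa$. The matrix $\Phi=S+S^{-1}-2I\succeq0$ therefore satisfies $\mathrm{tr}\,\Phi\le C\kappa d$ and $\|\Phi\|\le C\kappa\sqrt d$. For symmetric $D$ with $\|D\|_{op}\le1$,

$$\mathrm{tr}\,D\Phi DS\le\mathrm{tr}\,\Phi+\|\Phi\|\sqrt d\le Cpx. \tag{3.10}$$

On $\mathcal A$,

$$L(\Sigma_0,\Sigma)=\mathrm{tr}\,J^t\Phi J\le Cp^{-2}\,\mathrm{tr}\,Z_n\Sigma_0\Phi\Sigma_0Z_n^t.$$

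Thus (3.10) and (F2) give the second bound in (3.9).

Since $\Omega$ commutes with $\Sigma_0$, we also have

$$np\,\xi_2\le2\,\mathrm{tr}\,Z_n\Omega(\Phi+2I)\Omega Z_n^t+2\|A\|_{op}\|(YY^t)^{-1}\|_{op}\,\mathrm{tr}\,V.$$

By (3.10), the first term has $L^2$ norm at most $Cnp(1+x)$. For the second, the eigenvalue count gives $YY^t\succeq W'/(2b)$ with $W'\sim\mathcal W_n(\lceil3p/4\rceil,I)$. Also $E[\mathrm{tr}\,V]\le2np$. Hölder's inequality with (F1) and (F2) bounds the $L^2$ norm of the second term by $Cnp$. □

**Proof of Theorem 3.1(c).** We construct two estimators. The first has a gain large enough to cover the possible excess risk of the second.

Let $\mathcal G$ be the event that both $\hat\tau$ and $\xi_1$ are within $p^{-1/5}$ of $\tau$. By (3.8) with $j$ large, $\Pr(\mathcal G^c)\le Cp^{-8}$. Note that $|\hat\tau|\le1$ and $x\le p$.

*Step 1.* Let $\widehat\Sigma_1=\widehat\Sigma_\phi$, where

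$$\phi=\frac{c_2\,\hat\tau_+^{20}}{1+\hat x}$$

and $c_2\le1$ is a small positive constant. We claim that

$$R(\widehat\Sigma_1)-R_0\le\frac np\Big\{Cp^{-3}-c\,\frac{\tau_+^{21}}{1+x}\Big\}. \tag{3.11}$$

By Lemma 3.3, the event $\mathcal G^c$ contributes at most $Cp^{-3}$ to $E[\phi^2\xi_2-2\phi\xi_1]$. If $\tau<2p^{-1/5}$, then $\phi\le Cp^{-4}$ on $\mathcal G$ and $\tau_+^{21}\le Cp^{-4}$, so (3.11) holds.

If $\tau\ge2p^{-1/5}$, then $\hat\tau$ and $\xi_1$ lie in $[\tau/2,3\tau/2]$ on $\mathcal G$. Lemma 3.2 implies

$$E(1+\hat x)^{-4}\le C(1+x)^{-4},\qquad\Pr\big(\mathcal G\cap\{\hat x\le C(1+x)\}\big)\ge1/2.$$

Together with (3.9), these give

$$E[1_{\mathcal G}\phi^2\xi_2]\le\frac{Cc_2^2\tau^{21}}{1+x},\qquad E[1_{\mathcal G}\phi\xi_1]\ge\frac{c\,c_2\tau^{21}}{1+x},$$

with $c$ and $C$ independent of $c_2$. Choosing $c_2$ small and using (3.7) proves (3.11).

*Step 2.* Let $\widehat\Sigma_2=\Sigma_0$ on

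$$\mathcal E=\mathcal A\cap\{\hat\tau\ge1/(6b)\}\cap\{\hat x\le\sqrt\varepsilon\},$$

and let $\widehat\Sigma_2=V/p$ otherwise. By (3.9),

$$R(\widehat\Sigma_2)-R_0\le C\frac np\,x\Pr(\mathcal E)^{1/2}.$$

We always have $x\Pr(\mathcal E)^{1/2}\le C\sqrt\varepsilon/(1+x)$. This is immediate for $x\le2\sqrt\varepsilon$, and for larger $x$ Lemma 3.2 bounds the left side by $C\varepsilon^2/x$. If moreover $\tau\le1/(12b)$, then $\mathcal E\subset\mathcal G^c$, and the left side is at most $Cp^{-3}$. In all cases, therefore,

$$R(\widehat\Sigma_2)-R_0\le C\frac np\Big\{p^{-3}+\sqrt\varepsilon\,\frac{\tau_+^{21}}{1+x}\Big\}. \tag{3.12}$$

*Step 3.* Take

$$\widehat\Sigma=(1-2\eta)\widehat\Sigma_2+\eta\widehat\Sigma_1+\eta\widehat\Sigma^{JS},\qquad\eta=C_3\sqrt\varepsilon,$$

where $C_3$ is large and $\varepsilon$ is small enough that $\eta\le1/2$. By convexity, the risk is at most the same combination of the three risks.

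For large $C_3$, the negative term in (3.11), multiplied by $\eta$, outweighs the last term in (3.12). By (2.2) and $\varepsilon\ge1/p$, the component $\widehat\Sigma^{JS}$ saves at least $(n/p)C_3p^{-5/2}/2$. This outweighs the remaining terms, which are of order $(n/p)p^{-3}$. Hence (3.1) holds.

At $(0,\Sigma_0)$ we have $x=0$, and $\tau\ge1/(3b)$ by Lemma 2.1. Lemma 3.2, the bound on $\Pr(\mathcal G^c)$ and (F1) give $\Pr(\mathcal E^c)\le C\varepsilon$. The loss of $\widehat\Sigma_2$ vanishes on $\mathcal E$, and $\|L(V/p,\Sigma_0)\|_2\le Cn/p$. The other two components have risk at most $Cn/p$. Thus

$$R(\widehat\Sigma;0,\Sigma_0)\le C\sqrt\varepsilon\,n/p,$$

and (3.2) completes the proof. □

## 4 Extensions

### 4.1 Linear mixed models

In the mixed model of Section 4.1 of TK, the rows of $X$ follow $\mathcal N_p(0,\Sigma+\Sigma_A)$ with unknown $\Sigma_A\succeq0$. Dominance is a weaker requirement in this model, but the limits above remain.

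**Proposition 4.1** *With $\Sigma_A$ in place of $\Theta$, Theorem 2.1 holds in the mixed model. Theorem 3.1 holds at the point $(\Sigma_A,\Sigma)=(0,\Sigma_0)$. At a point $(\Sigma_{A0},\Sigma_0)$ with $\Sigma_{A0}\succeq\Sigma_0$, it holds with $\kappa_*$ replaced by $n$, for every $m$.*

**Proof.** The priors in Lemma 2.2 use only independent, identically distributed centered normal means, so they are supported in the mixed model. The upper bounds carry over by averaging over $\Theta$. This proves the first two assertions.

For the third, take prior (II) for $m=0$, under which $\Sigma\preceq2\Sigma_0$. Pair each $\Sigma$ with $\Sigma_A=\Sigma_0+\Sigma_{A0}-\Sigma\succeq0$. Then $X$ has the same law as at the prescribed point and is independent of $(\Gamma,Y)$. The lower bound proof for $m=0$ thus applies unchanged. The estimators for $m=0$ give the upper bounds. □

### 4.2 Two combined estimators

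In their equations (3.16) and (3.17), TK add a truncated Stein correction to $\widehat\Sigma^{JS}$ and to the Dey–Srinivasan (1985) type estimator $\widehat\Sigma^{DS}$. The resulting estimators $\widehat\Sigma^{JSTR}$ and $\widehat\Sigma^{DSTR}$ improved on the uncorrected ones in all their simulations, and dominance was left open. We show that it fails, in both high and low dimensions.

Put $q=\min\{n,p\}$, $\ell=\min\{m,q\}$, $c_0=1/\max\{n,p\}$ and $a_j=n+p-2j+1$. Let $o_j$ be the Gram–Schmidt vectors of the columns of $Y$, and let $u_j$ be its left singular vectors. Let $\sqrt{f_i}$ and $w_i$ be the singular values and right singular vectors of $XY^+$. All singular values are in decreasing order.

Each of the four estimators has the form $Y^tBY$. For the uncorrected ones,

$$B^{JS}=\sum_{j\le q}a_j^{-1}o_jo_j^t,\qquad B^{DS}=\sum_{j\le q}a_j^{-1}u_ju_j^t.$$

The correction adds to each of these the matrix

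$$\sum_{i\le\ell}\Big[\min\Big\{\frac1{a_{q+1-i}},\ \frac{1+f_i}{c_0^{-1}+m}\Big\}-c_0\Big]w_iw_i^t.$$

**Proposition 4.2** *Let $|n-p|\ge2$, $q\ge2$ and $m\ge1$. Along a suitable sequence of parameters, both $R(\widehat\Sigma^{JSTR})-R(\widehat\Sigma^{JS})$ and $R(\widehat\Sigma^{DSTR})-R(\widehat\Sigma^{DS})$ converge to*

$$\sum_{j=q-\ell+1}^qa_j(a_j^{-1}-c_0)^2>0.$$

*If $m\ge q$, this limit equals the whole improvement of $\widehat\Sigma^{JS}$ over $c_0V$.*

**Proof.** Take $\Sigma=D^2$ with $D=\mathrm{diag}(s,s^2,\dots,s^p)$, and let $s\to0$. Write $Y=GD$ with $G$ standard normal. Then $A=GG^t$ and the $o_j$ do not depend on $s$. Let $\theta_i$ be the $(q+1-i)$th coordinate vector for $i\le\ell$, and zero otherwise.

Let $G_q$ consist of the first $q$ columns of $G$. If $n>p$, then $DY^+=G_q^+$. If $p>n$, then $DY^+$ is the right inverse $K$ of $G$ that minimizes $\|D^{-1}K\|$. Comparison with $G_q^{-1}$ padded by zero rows shows that its last $p-n$ rows are $O(s)$. Its first $n$ rows therefore converge to $G_q^{-1}$.

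It follows that, for $i\le\ell$, row $i$ of $XY^+$ is $s^{-(q+1-i)}$ times a vector converging to row $q+1-i$ of $G_q^+$. All other rows stay bounded. For each $i\le\ell$, the least singular value of the first $i$ rows diverges, and it is of larger order than the norm of the remaining rows. Hence $f_i\to\infty$, and the span of $w_1,\dots,w_i$ converges to that of the last $i$ rows of $G_q^+$. By the QR decomposition of $G_q$, this means that

$$w_iw_i^t\to o_{q+1-i}o_{q+1-i}^t.$$

The same separation of scales among the columns of $Y$ gives $u_ju_j^t\to o_jo_j^t$.

Thus $B^{DS}\to B^{JS}$ almost surely, and both corrected matrices converge to

$$B^{JS}+\sum_{j>q-\ell}(a_j^{-1}-c_0)o_jo_j^t.$$

All these matrices are bounded and supported on the column space of $Y$, so the first equality in (2.1) holds for either order of $n$ and $p$. The Bartlett decomposition gives $E[o_j^tAo_j]=a_j$. Dominated convergence now yields the stated limit, which is positive because $a_q=|n-p|+1<c_0^{-1}$. When $\ell=q$, the same formula gives $R(c_0V)-R(\widehat\Sigma^{JS})$. □
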